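# The Limits of Fast-MWEM: Private Data Release with an Observed Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast-MWEM (Haris, Choi and Laksanawisit, 2026) accelerates the private release of $m$ linear queries by retrieving about $\sqrt m$ of them per iteration from a search index. Its privacy guarantee covers the output but not the accesses to the index. The linear scan of classic MWEM protects both. We prove that no algorithm, with any index, can have both the speed-up and the stronger guarantee.

Consider $n$ records from a domain of size $N$, error $\alpha$ and privacy parameter $\varepsilon\le1$. If the exchange with the index is differentially private and $\log m/(\alpha^2\varepsilon)\lesssim n\le\sqrt N/(\alpha\varepsilon)$, then a top-$k$ index must return $\Omega(m)$ queries, and an arbitrary index must return $\Omega(mN/(\alpha^2\varepsilon n))$ bits. At MWEM's sample size, this is the whole query matrix up to logarithmic factors. The bounds are unconditional and allow unlimited space, computation and interaction. We also give a matching protocol. For constant $\alpha$, the optimal number of bits is $\frac{mN}{\varepsilon n}\exp(-\Theta(\varepsilon^2n^2/N))$ up to logarithmic factors, until $n$ is within a constant factor of the size at which a noisy histogram answers every query.

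## 1 Introduction

Differential privacy (DP) limits what an observer can learn about one person from a computation [DMNS06]. The observer is usually assumed to see only the result. When the computation uses a hosted database, or memory outside a trusted processor, the observer may also see what it looks up.

For the **Multiplicative Weights Exponential Mechanism (MWEM)** [HLM12], lookups into the query workload are harmless. MWEM repeatedly selects a query on which its synthetic data is inaccurate and corrects the synthetic data on that query. To make the selection it reads all $m$ queries in a fixed order, whatever the dataset is.

**Fast-MWEM** [HCL26] replaces this scan by a call to a maximum inner product search (MIPS) index, followed by lazy Gumbel sampling [MLE17]. Given a sufficiently fast index, an iteration then costs $O(N\sqrt m)$ rather than $O(Nm)$. The search vector is the difference between the private histogram and the synthetic one. The index must therefore be trusted, and its accesses must be hidden.

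One might hope to remove this requirement by adding noise to the search vector, making dummy lookups, or designing a different index. The query that the algorithm is looking for is safe to publish, and changing one record barely changes any score. We show that all such attempts fail, and we determine how much of the scan can be saved.

### 1.1 Our Results and Techniques

A *curator* holds the dataset and an *index* holds the workload $Q\in\{0,1\}^{m\times N}$. Their whole conversation, including the output, must be $(\varepsilon,\delta)$-DP. We charge only for what the index sends: $t$ whole rows of $Q$ and $r$ further bits, in expectation. In this overview $\varepsilon\le1$ and $0<\delta\le1/n$. Define

$$B=\frac{N}{\alpha^2\varepsilon n},\qquad \lambda=\frac{(\alpha\varepsilon n)^2}{N},\qquad L=\ln\frac{mN}{\alpha\delta}.$$

**A Lower Bound for Every Index.** For $n\ge C\ln m/(\alpha^2\varepsilon)$ and $\lambda\le c\ln m$, Theorem 3.3 gives

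$$t+\frac rB\ \ge\ c\,m\,e^{-C\lambda},$$

where $c,C>0$ are absolute constants. The bound holds for a uniformly random workload and for a single private selection. Weakening privacy helps little. A top-$k$ index must return $\Omega(m)$ rows even when $\varepsilon$ is as large as $\ln(N/(\alpha n)^2)$ (Corollary 3.8).

**A Matching Protocol.** Theorem 4.1 gives a version of Fast-MWEM whose conversation is private. For $n\ge CL^2/(\alpha^2\varepsilon)$ and $t=0$, the two results compare as follows. Here $T=O(\alpha^{-2}\ln N)$ is the number of iterations.

| Regime | Bits necessary | Bits sufficient |
|---|---|---|
| $\lambda\le1$ | $\Omega(mB)$ | $O(L^2\,mB)$ |
| $1\le\lambda\le c\ln m$ | $mB\,e^{-O(\lambda)}$ | $O(L^2T^2)\,mB\,e^{-\Omega(\lambda)}$ |
| $\lambda\ge C\ln m$ | — | $O(L^2/\alpha^2)$ |

In the last regime the curator simply publishes a noisy histogram. Thus a private search can retrieve only $m^{0.99}$ rows only when a constant factor more data would make the search unnecessary.

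**Our Techniques.** We correlate the dataset with one random row of $Q$ and show that finding this row is expensive.

- **Private data processing.** The dataset occupies a small fraction $\beta$ of the domain, and privacy prevents the index from learning where. We show that each bit sent about a row then gives only $O(\alpha^2\beta)$ evidence that this is the planted row, however the parties interact.
- **Stopping the index.** The inequality measures information about a row when it is planted. Our budget controls information when no row is planted. We connect the two by stopping the index just before it says too much about the row.
- **Searching with one noisy histogram.** Our protocol reuses a single noisy histogram in all its searches. It rescores the retrieved queries on a random part of the domain.

### 1.2 Related Work

Joint privacy of outputs and memory accesses was studied by Allen et al. [ADK+19], and differential obliviousness by Chan et al. [CCMS19]. The lower bounds for DP random access memory [PY19] and for oblivious near-neighbor search in logarithmic dimension [LMWY20] allow secret client state and are polylogarithmic.

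The closest lower bound is due to Patel, Persiano and Yeo [PPY19]. They show that DP retrieval of one of $m$ opaque records, with constant error, touches $\Omega(m/e^\varepsilon)$ records. Their neighboring inputs have different targets, so the target itself must be hidden. That argument does not apply here, because our target can be published and changing it takes many records. We also allow arbitrary encodings.

When only the output is private, square-root bounds are known for particular interfaces. Wu, Ohrimenko and Wirth [WOW23] prove one for private selection with sorted and random access. Zharkov et al. [ZSPA26] prove one for non-private attention with a single black-box index, and bypass it by augmenting the indexed vectors. Menart and Nikolov [MN25] bound the gradient complexity of convex optimization through private oracles. McGregor et al. [MMP+10] study protocols in which both parties' inputs are private. We know of no earlier polynomial lower bound on the workload access needed for private release with an unrestricted index.

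Several of our tools have precedents. Drawing the dataset from a hidden query goes back to the cryptographic hardness results of Dwork et al. [DNR+09]. The first step of Lemma 3.4 follows Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] and Liu, Cuff and Verdú [LCV17]. Our addition is the one-coordinate estimate that gains the factor $\beta$ from privacy. Averaging over the location of a planted signal is standard [BGM+16, DS18]. Aborting a protocol to transfer an information bound between distributions appears in [BW15, GJPW18]. Our protocol combines a top-$k$ list with a random sample, as do [MLE17, HCL26].

## 2 Preliminaries

A dataset is a multiset $X$ of $n$ elements of a domain $\mathcal X$ of size $N$. Its normalized histogram is $h$. Two datasets are neighbors if they differ by replacing one record.

**Definition 2.1.** An algorithm $\mathcal A$ is **$(\varepsilon,\delta)$-DP** if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.

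We use post-processing, basic composition and the following facts [DR14].

- If two datasets differ in $w$ records, the inequality holds with $e^{w\varepsilon}$ and $we^{(w-1)\varepsilon}\delta$.
- Adding independent Laplace noise of scale $2/(\varepsilon n)$ to the entries of $h$ is $\varepsilon$-DP.
- For scores of sensitivity $\Delta$, adding independent standard Gumbel noise multiplied by $2\Delta/\varepsilon_0$ and returning the maximizer is $\varepsilon_0$-DP. This is the **exponential mechanism**.
- An adaptive composition of $J$ algorithms, each $\varepsilon_0$-DP with $\varepsilon_0\le1$, is $(\varepsilon_0\sqrt{2J\ln(1/\delta)}+2J\varepsilon_0^2,\delta)$-DP.

Bernstein's inequality says that a sum of independent centered variables, each bounded in magnitude by $M$ and with total variance at most $V$, exceeds $v$ in magnitude with probability at most $2\exp(-v^2/(2V+2Mv/3))$.

Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. We need four standard facts.

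- **(I1)** For every event $E$, $D(P\|P')\ge P(E)\big(\ln\frac{P(E)}{P'(E)}-1\big)$. This follows from data processing and $(1-u)\ln(1-u)\ge-u$.
- **(I2)** If $W$ is drawn from a channel $\mathcal K(\cdot\mid Y,Z)$, then $I(Z;W\mid Y)=\min_{\mathcal R}\mathbb E\,D(\mathcal K(\cdot\mid Y,Z)\,\|\,\mathcal R(\cdot\mid Y))$, where the minimum is over channels $\mathcal R$.
- **(I3)** The relative entropy of the law of $(Y,Z)$ with respect to any product law is at least $I(Y;Z)$.
- **(I4)** If $Z$ is a uniform sign, then $\mathbb E\big[\mathbb E[Z\mid W]^2\big]\le2I(Z;W)$, by Pinsker's inequality.

## 3 Method & Framework

### 3.1 Setting

The curator knows $X$. The index knows $Q$, whose rows are $q_1,\dots,q_m$. The parties have independent private coins and unlimited computation. In each round the curator sends a finite string, which does one of three things:

1. It *fetches* a row $i$ not fetched before, and the index replies with $q_i$.
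2. It asks for a bit, which the index may compute in any way.
3. It ends the protocol and announces the output.

We assume that the protocol ends with probability one. The transcript $\Pi$ consists of all messages.

**Definition 3.1.** A protocol is **$(\varepsilon,\delta)$-private** if $X\mapsto\Pi$ is $(\varepsilon,\delta)$-DP for every $Q$. It has **cost $(t,r)$** if, on every input, the expected numbers of fetches and bit replies are at most $t$ and $r$.

A top-$k$ call costs $O(k\log m)$ bits for the identifiers and at most $k$ fetches. A public read-only data structure of any size is also an index: the curator sends an address and receives the bits stored there. In that case, Definition 3.1 says that the addresses and the output are jointly DP.

**Definition 3.2.** A protocol **releases $Q$ with error $\alpha$** if, on every input and with probability at least $2/3$, a fixed function of $(Q,\Pi)$ gives all the values $\langle q_i,h\rangle$ to within $\alpha$. It **selects with error $2\alpha$** if, with the same probability, a fixed function of $(Q,\Pi)$ gives a row $\hat\imath$ with $\langle q_{\hat\imath},h\rangle\ge\max_i\langle q_i,h\rangle-2\alpha$.

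Accurate synthetic data gives release, and release gives selection. We therefore prove the lower bound for selection. To cover all $\varepsilon>0$ and $\delta\ge0$, put $\varepsilon_*=\min\{\varepsilon,1\}$ and

$$B_*=\frac{N}{\alpha^2\varepsilon_*e^{\varepsilon}n},\qquad \lambda_*=\frac{e^\varepsilon(\alpha\varepsilon_*n)^2}{N}+\alpha^2\delta n.$$

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $m\ge C$, $\alpha\le1/50$, $n\ge C\ln m/(\alpha^2\varepsilon_*)$ and $\lambda_*\le c\ln m$. Every $(\varepsilon,\delta)$-private protocol of cost $(t,r)$ that selects with error $2\alpha$ satisfies*

$$t+\frac r{B_*}\ge c\,m\,e^{-C\lambda_*}.$$

The proof occupies Sections 3.2–3.4. We have not optimized the constants.

### 3.2 A private data processing inequality

Fix $\beta\in(0,1]$ and $a\in(0,1/2]$. Under the **null law** $P^0$, the vectors $y\in\{0,\pm1\}^d$ and $z\in\{\pm1\}^d$ are independent and $z$ is uniform. The coordinates of $y$ are independent, and each takes each of the values $\pm1$ with probability $\beta/2$.

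The **planted law** $P$ has density $\prod_j(1+ay_jz_j)$ with respect to $P^0$. Under $P$ the pairs $(y_j,z_j)$ are still independent, and $y$ and $z$ keep their marginal laws.

**Lemma 3.4.** *Let $\Pi$ be drawn from a channel $\mathcal K(\pi\mid y,z)=f_\pi(y)g_\pi(z)$ with countable range. Suppose that*

$$\mathcal K(E\mid y,z)\le\kappa\,\mathcal K(E\mid y',z)+\delta'$$

*for all $E$, all $z$, and all $y,y'$ that differ in at most one coordinate. Then, with information measured under $P$,*

$$D(P_\Pi\|P^0_\Pi)\le a^2\beta\,\big(4\kappa\,I(z;\Pi\mid y)+\kappa\beta d+2\delta'd\big).$$

*Proof.* **Step 1: reduction to one coordinate.** Both laws use the same channel, so

$$I(y;z)=D(P_{yz\Pi}\|P^0_{yz\Pi})=D(P_\Pi\|P^0_\Pi)+\mathbb E_P\,D(P_{yz\mid\Pi}\|P^0_{yz\mid\Pi}).$$

The factorization of $\mathcal K$ makes $P^0_{yz\mid\Pi}$ a product law. By (I3), the last term is at least $I(y;z\mid\Pi)$.

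Put $W_j=(\Pi,y_{<j},z_{>j})$. The chain rule gives

$$I(y;z\mid\Pi)=\sum_jI(y_j;z\mid\Pi,y_{<j})\ge\sum_jI(y_j;z_j\mid W_j).$$

Since $I(y;z)=\sum_jI(y_j;z_j)$, we obtain

$$D(P_\Pi\|P^0_\Pi)\le\sum_j\Delta_j,\qquad\text{where }\ \Delta_j=I(y_j;z_j)-I(y_j;z_j\mid W_j).\tag{1}$$

**Step 2: expanding $\Delta_j$.** Fix $j$ and write $(Y,Z,W)=(y_j,z_j,W_j)$. The channel from $(Y,Z)$ to $W$ under $P$ is

$$P(y_{<j},z_{>j})\cdot\mathbb E\big[f_\pi(y_{<j},Y,y_{>j})\mid z_{>j}\big]\cdot\mathbb E\big[g_\pi(z_{<j},Z,z_{>j})\mid y_{<j}\big],$$

where the first expectation is over $y_{>j}$ and the second is over $z_{<j}$. For each value of $W$, this is a function of $Y$ times a function of $Z$.

Let $\mathbb E'$ and $I'$ refer to the law in which $Y$ and $Z$ are independent, with their usual marginals, and $W$ is drawn from this same channel. Under that law, $Y$ and $Z$ are also independent given $W$. Set $\hat Y=\mathbb E'[Y\mid W]$ and $\hat Z=\mathbb E'[Z\mid W]$.

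Relative to the primed law, the planted laws of $(Y,Z,W)$, $(Y,W)$, $(Z,W)$ and $W$ have respective densities

$$1+aYZ,\qquad1+aY\hat Z,\qquad1+a\hat YZ,\qquad1+a\hat Y\hat Z.$$

It follows that

$$I(Y;Z)=\mathbb E_P\ln(1+aYZ),\qquad I(Y;Z\mid W)=\mathbb E_P\ln\frac{(1+aYZ)(1+a\hat Y\hat Z)}{(1+aY\hat Z)(1+a\hat YZ)}.$$

The term $\mathbb E_P\ln(1+a\hat Y\hat Z)$ is a relative entropy, so it is nonnegative. Using $\ln(1+u)\le u$ and $\mathbb E'[Y\hat Z]=\mathbb E'[\hat YZ]=\mathbb E'[YZ]=0$, we get

$$\Delta_j\le a\,\mathbb E_P[Y\hat Z]+a\,\mathbb E_P[\hat YZ]=a^2\,\mathbb E'[Y^2\hat Z^2]+a^2\,\mathbb E'[\hat Y^2].\tag{2}$$

**Step 3: using privacy.** Once $Z$ and all other coordinates are fixed, $W$ is a function of $\Pi$. Under the primed law, these fixed variables are independent of $Y$. Hence, for every $\phi=\phi(W)\in[0,1]$ and all possible values $v,v'$ of $Y$,

$$\mathbb E'[\phi\mid Y=v]\le\kappa\,\mathbb E'[\phi\mid Y=v']+\delta'.$$

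Averaging over $v'$ and using $\Pr[Y\ne0]=\beta$ gives

$$\mathbb E'[Y^2\phi]\le\beta(\kappa\,\mathbb E'\phi+\delta').\tag{3}$$

Take $\phi=|\hat Y|$. Since $\mathbb E'|\hat Y|\le\beta$,

$$\mathbb E'[\hat Y^2]=\mathbb E'[Y\hat Y]\le\mathbb E'[Y^2|\hat Y|]\le\beta(\kappa\beta+\delta').$$

Next,

$$\mathbb E'[\hat Z^2]\le2I'(Z;W)\le2I'(Z;W\mid Y)\le4I(Z;W\mid Y).$$

The first inequality is (I4), and the second uses the independence of $Y$ and $Z$. The third follows from (I2), because the primed law of $(Y,Z)$ is pointwise at most twice the planted law. Taking $\phi=\hat Z^2$ in (3) and substituting into (2) yields

$$\Delta_j\le a^2\beta\big(4\kappa\,I(z_j;W_j\mid y_j)+\kappa\beta+2\delta'\big).$$

**Step 4: summing.** The coordinate pairs are independent, so

$$I(z_j;W_j\mid y_j)=I(z_j;\Pi\mid y_{\le j},z_{>j})\le I(z_j;\Pi,y_{>j}\mid y_{\le j},z_{>j})=I(z_j;\Pi\mid y,z_{>j}).$$

The last expression sums over $j$ to $I(z;\Pi\mid y)$. The lemma now follows from (1). ∎

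### 3.3 The hard instance

Assume the hypotheses of Theorem 3.3, with $C$ large and $c$ small. Set

$$d=\Big\lfloor\frac{N-1}2\Big\rfloor,\quad w=\Big\lfloor\frac1{\varepsilon_*}\Big\rfloor,\quad s=\Big\lfloor\frac n{2w}\Big\rfloor,\quad\beta=\frac sd,\quad a=24\alpha.$$

Then $ws>n/3$ and $\varepsilon_*n/3\le s\le\varepsilon_*n$. Also $\varepsilon_*n/N\le\lambda_*/(\alpha^2\varepsilon_*n)\le c/C$, which gives $d\ge N/4$ and $\beta\le1$.

Identify part of $\mathcal X$ with $([d]\times\{\pm1\})\cup\{\star\}$. The inputs are encoded as follows.

- A vector $z^i\in\{\pm1\}^d$ defines the query $q_i$, the indicator of $\{(j,z^i_j):j\in[d]\}$.
- A vector $y\in\{0,\pm1\}^d$ defines a dataset. For each of the first $2s$ nonzero coordinates $j$ (or all of them, if there are fewer), include $w$ copies of $(j,y_j)$. Fill the remaining places with $\star$.

Changing one coordinate of $y$ replaces at most $w$ records. A private protocol therefore satisfies the privacy hypothesis of Lemma 3.4 with

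$$\kappa=e^{w\varepsilon}=\Theta(e^\varepsilon),\qquad\delta'=ew\delta.$$

We extend $P^0$ so that $y,z^1,\dots,z^m$ are independent and all $z^i$ are uniform. Under $P^i$, the pair $(y,z^i)$ has the planted law, and the other rows are independent and uniform.

**Claim 3.5.** *Under $P^i$, with probability at least $0.9$, we have $\langle q_i,h\rangle>\langle q_{i'},h\rangle+2\alpha$ for every $i'\ne i$.*

*Proof.* By a Chernoff bound, $\|y\|_0\le2s$ except with probability $e^{-s/3}$. In that case every row satisfies

$$\langle q_{i'},h\rangle=\frac w{2n}\big(\|y\|_0+\langle z^{i'},y\rangle\big).$$

The mean of $\langle z^{i'},y\rangle$ is $as$ if $i'=i$ and zero otherwise. By Bernstein's inequality with $V=s$ and $M=2$, it deviates by more than $as/4$ with probability at most $2e^{-a^2s/48}\le2m^{-4C}$. If no row deviates by that much, the gap is at least $was/(4n)>a/12=2\alpha$. ∎

### 3.4 Stopping the index

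We first modify the protocol so that it fetches the row it selects. End the run if it is about to use more than $20r$ bit replies. By Markov's inequality, this happens with probability at most $1/20$. If the run finishes normally, have the index send $\hat\imath$, and have the curator fetch that row unless it already has.

For fixed $Q$ these changes are post-processing, so privacy is preserved. The new protocol makes at most $t+1$ fetches in expectation. It always uses at most

$$\ell=\lfloor20r\rfloor+\lceil\log_2m\rceil$$

bit replies. By Claim 3.5,

$$P^i[\text{row }i\text{ is fetched}]\ge\tfrac23-\tfrac1{20}-\tfrac1{10}>\tfrac12.\tag{4}$$

Let $\Pi^i$ be the transcript up to and including the request to fetch row $i$, without the reply. If there is no such request, $\Pi^i$ is the whole transcript. Write $I^0$ for information under $P^0$.

**Lemma 3.6.** $\sum_iI^0(z^i;\Pi^i)\le\ell\ln2$.

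*Proof.* Let $\omega$ consist of $y$ and the coins of both parties. Under $P^0$ it is independent of $Q$. Extend the run by fetching all remaining rows at the end. Given $\omega$, the sequence of replies and $Q$ determine each other, so the replies have entropy $md\ln2$.

Expand this entropy by the chain rule along the run. The history determines which kind of reply comes next. The bit replies contribute at most $\ell\ln2$ in total. The fetch of row $i$ contributes at most $H(z^i\mid\Pi^i,\omega)$, because the history at that time contains $\Pi^i$. Hence

$$\sum_iI^0(z^i;\Pi^i)\le\sum_i\big(d\ln2-H(z^i\mid\Pi^i,\omega)\big)\le\ell\ln2.\qquad∎$$

This bound need not hold for a planted row, since the parties may find the row and then discuss it at length. We now prevent that.

Fix $i$ and write $z=z^i$. Regard the other rows as private coins of the index, so that $\Pi^i$ is the transcript of a protocol on $(y,z)$. A partial transcript $\pi$ occurs with probability $f_\pi(y)g_\pi(z)$. Each factor is the probability that one party sends its messages in $\pi$ when given those of the other party. Let $\bar g_\pi$ be the average of $g_\pi(z)$ over uniform $z$.

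For $\theta>1$, call $\pi$ **revealing for $z$** if $g_\pi(z)>e^\theta\bar g_\pi$. Only a reply can make a transcript revealing. In the *stopped protocol*, the index replaces the first such reply by $\bot$, and the run ends. Let $\Sigma$ be its transcript.

Since $\Sigma$ is the transcript of a protocol, its channel factorizes. For fixed $Q$ it is a function of $\Pi^i$, so it is private. Thus Lemma 3.4 applies to $\Sigma$.

**Lemma 3.7.** *The stopped protocol satisfies:*

1. $P^0[\Sigma\text{ ends in }\bot]\le I^0(z;\Pi^i)/(\theta-1)$.
2. *Under $P^i$,* $I(z;\Sigma\mid y)\le\theta+\ln(\ell+m+1)$.

*Proof.* For the first part, consider the event that some prefix of $\Pi^i$ is revealing for $z$. Let $A$ be its probability under $P^0$. Let $A'$ be its probability when $z$ and $\Pi^i$ are drawn independently from their marginals under $P^0$.

A vector $z$ and a prefix $\pi$ occur together with probability $2^{-d}\,\mathbb E[f_\pi(y)]\,g_\pi(z)$ in the first experiment. In the second, the probability is $2^{-d}\,\mathbb E[f_\pi(y)]\,\bar g_\pi$. Summing over $z$ and its minimal revealing prefixes gives $A'\le e^{-\theta}A$. By (I1), $I^0(z;\Pi^i)\ge A(\theta-1)$.

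For the second part, define a channel $\mathcal R(\cdot\mid y)$ as follows. Run the protocol for $\Pi^i$ on $y$ and a fresh uniform $z$. Choose $J$ uniformly from $\{1,\dots,\ell+m+1\}$. If there is a $J$-th reply, replace it by $\bot$ and stop.

A run has at most $\ell+m$ replies. Every transcript that the stopped protocol can produce on $(y,z)$ has the form $\pi$ or $\pi\bot$, where $\pi$ is not revealing for $z$. Its probability is at most $e^\theta f_\pi(y)\bar g_\pi$. Its probability under $\mathcal R$ is at least $f_\pi(y)\bar g_\pi/(\ell+m+1)$. The likelihood ratio is therefore at most $e^\theta(\ell+m+1)$, and (I2) gives the bound. ∎

*Proof of Theorem 3.3.* Define

$$B_0=\frac1{a^2\beta\kappa}=\Theta(B_*),\qquad\lambda_0=\frac s{B_0}+a^2s\delta'=O(\lambda_*).$$

For small $c$ we have $\lambda_0\le\frac1{20}\ln m$. Since $s\ge\ln m$, this gives $B_0\ge1$. We claim that

$$t+1+\frac\ell{B_0}\ge m\,e^{-34-10\lambda_0}.\tag{5}$$

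This is immediate if $\ell>mB_0$, so assume $\ell\le mB_0$.

Take $\theta=B_0+1$. Let $E_i$ be the event that the stopped transcript for row $i$ ends in $\bot$ or in the request to fetch row $i$. By (4), $P^i[E_i]\ge1/2$ for every $i$. Lemmas 3.6 and 3.7 give

$$\sum_iP^0[E_i]\le t+1+\frac\ell{B_0}.\tag{6}$$

We also have $\ln(\ell+m+1)\le\ln m+\ln(B_0+2)\le s+B_0+1$. By Lemmas 3.4 and 3.7,

$$D(P^i_\Sigma\|P^0_\Sigma)\le\frac{4(2B_0+2+s)}{B_0}+\frac s{B_0}+2a^2s\delta'\le16+5\lambda_0.$$

Applying (I1) to $E_i$ gives

$$\ln\frac1{P^0[E_i]}\le\ln2+1+2(16+5\lambda_0)\le34+10\lambda_0.$$

Together with (6), this proves (5).

The right side of (5) is at least $e^{-34}\sqrt m$. For large $m$, half of it exceeds $1+\lceil\log_2m\rceil$. Hence $t+20r/B_0\ge\frac12me^{-34-10\lambda_0}$, and the theorem follows. ∎

### 3.5 Consequences for Fast-MWEM

**Corollary 3.8.** *Let $m$ be sufficiently large and $\alpha\le1/50$. Suppose that $n\ge C\ln m/\alpha^2$ and $1\le\varepsilon\le\ln(N/(\alpha n)^2)$. Consider an $(\varepsilon,1/n)$-private protocol that selects with error $2\alpha$.*

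1. *If it uses only top-$k$ calls and row fetches, then on some input it retrieves $\Omega(m)$ rows in expectation.*
2. *If it uses only a public data structure, of any size, then on some input it reads $\Omega(mN/(\alpha^2ne^\varepsilon))$ bits in expectation.*

*Proof.* Here $\lambda_*\le2$, so Theorem 3.3 gives $t+r/B_*=\Omega(m)$. Also $B_*\ge n\ge\ln m$. Each retrieved row costs at most one fetch and $O(\log m)$ bits, which gives the first statement. The second is the case $t=0$. ∎

For example, take $N=m$, constant $\alpha$, and $n$ equal to a sufficiently large power of $\log m$. Any accurate implementation that reads only $\widetilde O(N\sqrt m)$ bits of its index has $\varepsilon\ge(\frac12-o(1))\ln m$ for its addresses and output together. Classic MWEM achieves $\varepsilon=1$.

The term $\alpha^2\delta n$ in $\lambda_*$ cannot be dropped. Publishing $\lfloor\delta n\rfloor$ random records is $(0,\delta)$-DP. It releases $Q$ at cost $(0,0)$ once $\alpha^2\delta n$ is a large multiple of $\ln m$.

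## 4 Releasing Queries with an Observed Index

We now match the lower bound, using $B$, $\lambda$ and $L$ from Section 1.1. For $\varepsilon\le1$ and $\delta\le1/n$, we have $B_*=\Theta(B)$ and $\lambda\le\lambda_*\le e\lambda+1$.

**Theorem 4.1.** *There are absolute constants $K,C_0,c_0>0$ with the following property. Let $m,N\ge2$, $N\ge\ln m$, $\alpha\le1/50$, $\varepsilon\le1$ and $0<\delta\le1/n$. Suppose that $n\ge n_0:=KL^2/(\alpha^2\varepsilon)$. There is an $(\varepsilon,\delta)$-private protocol of cost $(0,r)$ that, with probability at least $0.9$, outputs a distribution $\hat p$ with $\|Q(\hat p-h)\|_\infty\le\alpha$. With $T=O(\alpha^{-2}\ln N)$, it has*

$$r=\begin{cases}O\big(L^2\,mB\cdot\min\{1,\,T^2e^{-c_0\lambda}\}\big)&\text{if }\lambda\le C_0\ln m,\\ O(L^2/\alpha^2)&\text{otherwise.}\end{cases}$$

Throughout this section, $\gamma=\alpha/12$ and $b=8/(\varepsilon n)$.

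### 4.1 A noisy search vector

Obtain $\tilde h$ by adding Laplace noise of scale $b$ to $h$ and rounding each entry to the nearest multiple of $\gamma/N$. This is $\varepsilon/4$-DP. Call a query $q$ **misleading** if $|\langle q,\tilde h-h\rangle|>\gamma$.

**Lemma 4.2.** *For an absolute constant $c_1>0$, each query is misleading with probability at most $\eta:=2\exp(-c_1\min\{\lambda,\sqrt{\lambda N}\})$.*

*Proof.* Rounding contributes at most $\gamma/2$. A Laplace variable $\xi$ of scale $b$ satisfies $\mathbb Ee^{v\xi}\le e^{2v^2b^2}$ for $|v|\le1/(2b)$. The Chernoff bound with $v=\min\{\gamma/(8Nb^2),1/(2b)\}$ shows that the noise contributes more than $\gamma/2$ with probability at most $2e^{-v\gamma/4}$. Now substitute $\gamma/b=\sqrt{\lambda N}/96$. ∎

This settles the second case of Theorem 4.1. If $\lambda>C_0\ln m$ and $C_0$ is large, then with probability at least $0.99$ no query is misleading. The curator sends $\tilde h$. The index finds a distribution $p$ with $\|Q(p-\tilde h)\|_\infty\le\gamma$, which exists because $h$ is one. It returns $O(\alpha^{-2}\ln m)$ samples from $p$. By Hoeffding's inequality, their histogram has error at most $3\gamma$ with probability at least $0.99$.

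From now on assume $\lambda\le C_0\ln m$. Since $N\ge\ln m$, we can choose $c_0>0$ so that

$$\eta\le2e^{-c_0\lambda}\qquad\text{and}\qquad\sqrt m\le me^{-c_0\lambda}.\tag{7}$$

### 4.2 Shrinking the domain

Let $\rho=n_0/n$ and $\tau=2b\ln(100N)$. Add fresh Laplace noise of scale $b$ to $h$. Let $F$ contain the elements whose noisy value exceeds $\tau$, together with one fixed element. Form $S\supseteq F$ by including each other element independently with probability $\rho$. Define

$$h^S_x=\begin{cases}h_x&x\in F,\\ h_x/\rho&x\in S\setminus F,\\0&x\notin S.\end{cases}$$

**Lemma 4.3.** *The pair $(F,S)$ is $\varepsilon/4$-DP, and $\mathbb E|S|=O(L^2B)$. With probability at least $0.98$, we have $\|Q(h^S-h)\|_\infty\le\gamma$ and $\big|\|h^S\|_1-1\big|\le\gamma$.*

*Proof.* Privacy follows by post-processing. Each noise variable exceeds $\tau/2$ in magnitude with probability $1/(100N)$. At most $2/\tau$ elements have $h_x\ge\tau/2$. Using $\varepsilon n=\lambda B=O(LB)$, we get

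$$\mathbb E|S|\le\rho N+2/\tau+2=KL^2B+O(\varepsilon n)=O(L^2B).$$

With probability at least $0.99$, every $x\notin F$ has $h_x\le3\tau/2$. Fix such an $F$. For $q\in[0,1]^N$, the error $\langle q,h^S-h\rangle$ is a sum of independent centered terms. Their magnitudes and their total variance are both at most

$$M=\frac{3\tau}{2\rho}=O\Big(\frac{\alpha^2}{KL}\Big).$$

The error exceeds $\gamma$ in magnitude with probability at most $2e^{-\gamma^2/(3M)}$. For large $K$, a union bound over the rows of $Q$ and the all-ones vector completes the proof. ∎

### 4.3 The protocol

Let $Q^\pm$ be the list of the $2m$ signed queries $\pm q_i$. Set

$$T=\Big\lfloor\frac{2\ln N}{\gamma^2}\Big\rfloor+1,\qquad\varepsilon_0=\frac\varepsilon{8\sqrt{T\ln(1/\delta)}},\qquad k=\big\lceil200Tm\eta+2\sqrt m\ln(100T)\big\rceil.$$

In iteration $j$ the synthetic distribution is $p_j$, and the score of a signed query is $u_j(q)=\langle q,h^S-p_j\rangle$. For a list $R\subseteq Q^\pm$, let $\mathrm{EM}(R,\vartheta)$ be the exponential mechanism on $R$ and one extra candidate, *none*, whose score is $\vartheta$. It uses Gumbel noise of scale $2/(\varepsilon_0n_0)$.

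Every $p_j$ is supported on $S$. To send a query, the index therefore sends only its sign and its $|S|$ entries in $S$.

> **Algorithm 1: MWEM with an observed index**
>
> 1. The curator sends $\tilde h$ and $S$. Let $p_1$ be uniform on $S$.
> 2. For $j=1,\dots,T$:
>    - (a) The index draws $\lceil\sqrt m\rceil$ independent uniform members of $Q^\pm$ and sends the resulting set $R_j$. The curator announces $\mathrm{EM}(R_j,3\gamma)$.
>    - (b) If the result is *none*, the index sends the list $R'_j$ of the $k$ members of $Q^\pm$ with the largest $\langle q,\tilde h-p_j\rangle$. The curator announces $\mathrm{EM}(R'_j,10\gamma)$.
>    - (c) If the result is again *none*, output $p_j$. Otherwise let $q$ be the chosen query, and set $p_{j+1}(x)\propto p_j(x)e^{\gamma q(x)}$.
> 3. Output $p_{T+1}$.

The **exhaustive run** is the same algorithm with $R'_j=Q^\pm$. If $T(k+\lceil\sqrt m\rceil)\ge m$, the curator instead downloads the columns of $Q$ in $S$ once and performs the exhaustive run itself.

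*Proof of Theorem 4.1 for $\lambda\le C_0\ln m$.*

**Privacy.** Releasing $\tilde h$ and $(F,S)$ costs $\varepsilon/2$. Given these and the earlier announcements, the candidate lists and $p_j$ do not depend on the data. Each record contributes between $0$ and $1/n_0$ to $\langle q_i,h^S\rangle$, so every score has sensitivity at most $1/n_0$. There are at most $2T$ selections, each $\varepsilon_0$-DP. Their composition is $(\varepsilon/2,\delta)$-DP.

**Cost.** The index sends at most $\min\{m,T(k+\lceil\sqrt m\rceil)\}$ queries, each using $|S|+1$ bits. By (7), $T(k+\lceil\sqrt m\rceil)=O(T^2me^{-c_0\lambda})$. Lemma 4.3 gives the stated bound on $r$.

**Accuracy of the exhaustive run.** Draw in advance a Gumbel variable for every candidate in every possible selection. There are at most $2T(2m+1)$ of them, and each satisfies $\Pr[|G|>v]\le2e^{-v}$. With probability at least $0.99$, all scaled noises have magnitude $O(L/(\varepsilon_0n_0))=O(\alpha/K)$. For large $K$ this is at most $\gamma/2$. Assume this event and the event of Lemma 4.3.

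If $\mathrm{EM}(R,\vartheta)$ returns a query, its score is at least $\vartheta-\gamma$. If it returns *none*, all scores in $R$ are at most $\vartheta+\gamma$.

Put $\bar h=h^S/\|h^S\|_1$, so that $\|\bar h-h^S\|_1\le\gamma$. Every update uses a query of score at least $2\gamma$, and hence with $\langle q,\bar h-p_j\rangle\ge\gamma$. By Hoeffding's lemma,

$$D(\bar h\|p_j)-D(\bar h\|p_{j+1})=\gamma\langle q,\bar h\rangle-\ln\mathbb E_{p_j}e^{\gamma q}\ge\gamma^2-\frac{\gamma^2}8\ge\frac{\gamma^2}2.$$

Since $D(\bar h\|p_1)\le\ln N$, there are fewer than $T$ updates. The exhaustive run therefore stops in step (c). At that point all scores are at most $11\gamma$, so its error is at most $12\gamma=\alpha$.

**Coupling the two runs.** It remains to treat the case $T(k+\lceil\sqrt m\rceil)<m$. Here $k<m$, so $T\eta<1/200$. Give Algorithm 1 and the exhaustive run the same $F$, $S$, sets $R_j$ and Gumbel variables. Each of the following events fails with probability at most $0.01$.

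1. At most $200m\eta$ signed queries are misleading. This follows from Markov's inequality.
2. No query chosen by the exhaustive run is misleading. That run chooses at most $T$ queries and is independent of the noise in $\tilde h$.
3. In the exhaustive run, whenever more than $2\sqrt m\ln(100T)$ signed queries have $u_j(q)>4\gamma$, one of them lies in $R_j$. In each iteration, the conditional probability of missing them all is at most $1/(100T)$.

Assume all three. Suppose that the runs agree until they reach step (b) of iteration $j$. Step (a) returned *none*, so at most $2\sqrt m\ln(100T)$ signed queries have $u_j(q)>4\gamma$.

Every query that is not misleading satisfies

$$|\langle q,\tilde h-p_j\rangle-u_j(q)|\le2\gamma.$$

A query with $\langle q,\tilde h-p_j\rangle\ge7\gamma$ is therefore misleading or has $u_j(q)\ge5\gamma$. There are at most $k$ such queries, so all of them lie in $R'_j$.

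If the exhaustive run chooses a query in step (b), that query has score at least $9\gamma$ and is not misleading. It thus lies in $R'_j$ and also wins in Algorithm 1. If *none* wins against all of $Q^\pm$, it also wins against $R'_j$. By induction, the two runs have the same output. The total failure probability is at most $0.06$. ∎

## 5 Conclusion & Discussion

When accesses to the index are observed, reading the whole workload is optimal up to logarithmic factors at MWEM's sample size. More data shortens the part of each query that must be read. The number of queries that must be retrieved stays linear until $n$ reaches about $\sqrt N/(\alpha\varepsilon)$.

Our bound does not contradict the guarantees stated for Fast-MWEM, and it does not limit algorithms that protect only their output. It concerns statistical privacy with a single index and a curator that starts with no information about $Q$. Cryptographic retrieval, non-colluding servers and secret preprocessing by the curator all fall outside the model. Within the model, the factor $L^2$ remains open, as do the factor $T^2$ and the constant in the exponent when $\lambda>1$.
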